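# Optimal dependence on the accuracy for the probability maximizing shortest path problem under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding an $s$-$t$ path with the largest probability of meeting a deadline when the arc lengths are normal random variables. For independent lengths and a deadline that can be met in expectation, Lee, Joung and Lee gave a fully polynomial time approximation scheme (FPTAS) whose running time grows as $\sqrt{1/\epsilon}\log(1/\epsilon)$. We first prove that the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH), even on planar acyclic graphs and even if any polynomial factor in the input size is allowed. We then determine the exponent for nonnegatively correlated lengths with a fixed number $r$ of common factors. For the same deadlines, we give an FPTAS whose number of arithmetic operations has exponent arbitrarily close to $(r+1)/2$, and we show that SETH excludes every exponent below $(r+1)/2$. When no path meets the deadline in expectation, the same two bounds hold for additive error on acyclic graphs.

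*Keywords:* Combinatorial optimization, Shortest path, Probability maximization, Correlated travel times, Fine-grained complexity

## 1. Introduction

A shortest path for nonnegative arc lengths can be computed in almost linear time (Fredman & Tarjan, 1987). When the lengths are random, however, a traveller with a deadline cares about the chance of being on time, which is not a sum over arcs. Routing problems with this objective arise in transportation (Nie & Wu, 2009) and in communication networks (Korkmaz & Krunz, 2003).

This paper concerns the probability maximizing shortest path problem (PSP). An instance $I$, of encoding length $|I|$, has a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, distinct nodes $s$ and $t$, and a deadline $b\in\mathbb Q_+$. The length of arc $a$ is

$$l_a=\mu_a+\sigma_a\xi_a+f_a^{\top}\zeta ,$$

where $\mu_a,\sigma_a\in\mathbb Q_+$ and $f_a\in\mathbb Q^r$ are given. The variables $\xi_a$ and the $r$ coordinates of $\zeta$ are independent and standard normal. The coordinates of $\zeta$ are *common factors*, such as weather or overall demand, and $r=0$ is the usual independent model. Unless stated otherwise, $r$ is fixed and no two arcs are negatively correlated, that is, $f_a^\top f_{a'}\ge0$ for all $a,a'\in A$.

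For arc data such as $\mu$ or $f$, we write $\mu(P)$ or $f(P)$ for the sum over a path $P$. With $v_a=\sigma_a^2$, define

$$\operatorname{Var}(P)=v(P)+\|f(P)\|^2,\qquad z(P)=\frac{b-\mu(P)}{\sqrt{\operatorname{Var}(P)}},\qquad \rho(P)=Pr(l(P)\le b)=\Phi(z(P)),$$

where $\Phi$ is the standard normal distribution function. If $\operatorname{Var}(P)=0$, we set $z(P)=+\infty$ when $\mu(P)\le b$ and $z(P)=-\infty$ otherwise. PSP asks for a simple $s$-$t$ path attaining the largest probability $\rho^*$. We follow the classification of Lee et al. (2022):

- PSP-1: some $s$-$t$ path has $\mu(P)\le b$, so that $\rho^*\ge 1/2$.
- PSP-2: every $s$-$t$ path has $\mu(P)>b$. Its restriction to directed acyclic graphs is called PSP-2-DAG.

Consider first the independent model. PSP-2 is strongly $\mathcal{NP}$-hard (Xiao et al., 2011), and PSP-2-DAG is $\mathcal{NP}$-hard (Lee et al., 2022). PSP-1 can be solved in $n^{O(\log n)}$ time through parametric shortest paths (Nikolova et al., 2006). For integer means, Lee et al. (2022) solve PSP-1 in $O(mnb)$ time and PSP-2-DAG in $O(mn\sum_a\mu_a)$ time.

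Approximation schemes for PSP-1 have improved steadily in their dependence on the relative error $\epsilon$. The exponent of $1/\epsilon$ is $2$ in Nikolova (2009) and $1$ in Xiao et al. (2011). Lee et al. (2022) reached $1/2$, with running time $O((m+n\log n)m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$. They pointed out how unusual a sublinear dependence is in combinatorial optimization, and they asked about faster schemes and about correlated lengths.

For $r$ factors, one can round the mean and the $r$ factor loadings in a dynamic program, in the spirit of the schemes for nonlinear functions of a few additive criteria (Mittal & Schulz, 2013; Yang & Nikolova, 2016). This leads to about $(1/\epsilon)^{r+1}$ states.

We determine the best possible exponent for every fixed $r$. The lower bounds assume SETH (Impagliazzo & Paturi, 2001): for every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be decided in $O(2^{(1-\delta)N})$ time. Table 1 compares our results with earlier ones.

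Table 1: Exponent of $1/\epsilon$ in approximation schemes for PSP

| Reference | Problem | Factors | Error | Upper bound | Lower bound (SETH) |
|---|---|---|---|---|---|
| Nikolova (2009) | PSP-1 | $0$ | relative | $2$ | - |
| Xiao et al. (2011) | PSP-1 | $0$ | relative | $1$ | - |
| Lee et al. (2022) | PSP-1 | $0$ | relative | $1/2$ † | - |
| This paper | PSP-1 | $r\ge0$ | relative | $(r+1)/2$ ‡ | $(r+1)/2$ |
| This paper | PSP-2-DAG | $r\ge0$ | additive | $(r+1)/2$ ‡ | $(r+1)/2$ |

(†): Up to a logarithmic factor. (‡): Up to an arbitrarily small constant in the exponent.

Our contributions are the following.

- Under SETH, no approximation scheme for PSP-1 or PSP-2-DAG runs in time $\mathrm{poly}(|I|)\,(1/\epsilon)^{(r+1)/2-\delta}$ with $\delta>0$, even on planar acyclic graphs (Theorem 1). In particular, the FPTAS of Lee et al. (2022) has the optimal exponent. So do their two pseudo-polynomial algorithms, in $b$ and in $\sum_a\mu_a$ respectively (Corollary 1).

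- For fixed $r$ and nonnegative correlations, every exponent above $(r+1)/2$ is attained. The error is additive on acyclic graphs with any deadline (Theorem 2), and relative for PSP-1 on arbitrary directed graphs (Theorem 3). Unless $\mathcal P=\mathcal{NP}$, negative correlations cannot be allowed, and the error for PSP-2-DAG cannot be made relative (Proposition 7).

The closest earlier lower bound is that of Abboud et al. (2022), who proved under SETH that the pseudo-polynomial algorithms for Subset Sum and Bicriteria Path have optimal exponents. We adapt their consistency test for one part of our reduction. It does not cover independent PSP-1, where an optimal path is found at a vertex of the convex hull of the points $(\mu(P),v(P))$. For that case we need a small graph whose hull has many vertices.

Such graphs were built by Carstensen (1983), Mulmuley & Shah (2001) and Gajjar & Radhakrishnan (2019), and we borrow their recursion on three copies. In the last of these works, $k$ levels of recursion give $D^k$ vertices with weights bounded by $D^{O(k^2)}$. This is too large to yield any positive exponent. Our graph has $D^k$ vertices with weights $D^{(2+o(1))k}$ when $D=2^k$, and these vertices lie exactly on a parabola, which is the shape of a level curve of $\rho$.

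Upper bounds count operations on real numbers, including square roots, at unit cost. The reductions use only integer arithmetic and apply in any standard model in which SETH is assumed. Logarithms written $\log$ are to base 2.

Section 2 proves the lower bounds. Section 3 gives the approximation schemes, and Section 4 lists some remaining questions.

## 2. Computational Complexity

Both the lower and the upper bounds pass through one auxiliary problem. In a *labelled graph*, each arc $a$ has a number $c_a$ and a vector $g_a\in\mathbb R^d$. For a diagonal matrix $M$ with entries in $\{-1,0,1\}$, let

$$Q(P)=c(P)+g(P)^\top M\,g(P). \tag{1}$$

Section 2.1 builds a gadget for a negative entry of $M$. Section 2.2 reduces satisfiability to minimizing $Q$, and Section 2.3 transfers the result to PSP with $d=r+1$.

### *2.1. A planar graph with many paths on a parabola*

Fix integers $k\ge1$ and $D\ge2$, and put

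$$R=2kD,\qquad \alpha=R+1,\qquad \beta=2\alpha-1=2R+1,\qquad B=2\alpha+\beta=4R+3 .$$

A *digit* is an element of $\{0,\dots,D-1\}$. For a word $x=(x_1,\dots,x_j)$ of digits, let $\operatorname{val}(x)=\sum_{i=1}^j x_iB^{j-i}$. Different words of the same length have different values.

We define integers $g(w)$ and $c(w)$ for every integer sequence $w$ of length $3^j$. For a single entry $u$, let $g(u)=u$ and $c(u)=u^2$. For $j\ge1$, split $w$ into thirds $w^1,w^2,w^3$, and let $u_i$ and $u_i'$ be the first and last entries of $w^i$. Set

$$
\begin{aligned}
g(w)&=\alpha g(w^1)+\beta g(w^2)+\alpha g(w^3),\\
c(w)&=B\big(\alpha c(w^1)+\beta c(w^2)+\alpha c(w^3)\big)-\alpha\beta\big((u_1'-u_2)^2+(u_2'-u_3)^2\big).
\end{aligned}\tag{2}
$$

**Definition 1.** *An integer sequence is admissible if its entries lie in $[-kD,kD]$ and the sum of any two consecutive entries is a digit. For an integer $u$ and a word $x$ of $j$ digits, the canonical sequence $S(u;x)$ is $(u)$ if $j=0$. Otherwise it is the concatenation*

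$$S(u;x)=S(u;x')\ S(x_j-u;x')\ S(u;x'),\qquad x'=(x_1,\dots,x_{j-1}).$$

By induction, $S(u;x)$ begins and ends with $u$, its consecutive sums are digits of $x$, and its entries have absolute value at most $|u|+jD$. Thus $S(0;x)$ is admissible for every word of $k$ digits. The entries in positions $3^{i-1}$ and $3^{i-1}+1$ sum to $x_i$.

The next proposition is the core of the lower bound. Its proof is in the Appendix.

**Proposition 1.** *Let $w$ be an admissible sequence of length $3^j$, where $0\le j\le k$. Then $c(w)\ge g(w)^2$, with equality if and only if $w$ is canonical. Moreover, $g(S(u;x))=u+\beta\operatorname{val}(x)$.*

The function $c$ couples only consecutive entries, so it can be computed along a path. By a *gadget* we mean a labelled acyclic graph drawn in the plane, with an entry node and an exit node on the outer face, in which all entry-exit paths have the same number of arcs.

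**Proposition 2.** *Let $j\in\{1,\dots,k\}$ and let $Y$ be a set of digits. There is a gadget with $O(3^kkD^2)$ arcs and scalar integer labels $|g_a|\le B^{k+1}$ and $|c_a|\le B^{2k+2}$ such that:*

*(a) every entry-exit path satisfies $c(P)\ge g(P)^2$;*

*(b) the values $g(P)$ of the paths with equality are exactly the numbers $\beta\operatorname{val}(x)$, where $x$ is a word of $k$ digits with $x_j\in Y$.*

*The underlying graph does not depend on $j$ or $Y$.*

*Proof.* Let $T=3^k$. Unrolling (2) for $w=(w_1,\dots,w_T)$ gives

$$g(w)=\sum_{i=1}^Tp_iw_i,\qquad c(w)=B^k\sum_{i=1}^Tp_iw_i^2-\sum_{i=1}^{T-1}\gamma_i(w_i-w_{i+1})^2,$$

with integers $1\le p_i\le B^k$ and $1\le\gamma_i\le B^{2k}$. Put $\gamma_0=\gamma_T=0$ and $p_i'=B^kp_i-2\gamma_{i-1}-2\gamma_i$. Then $|p_i'|\le4B^{2k}$ and

$$c(w)=\sum_{i=1}^Tp_i'w_i^2+\sum_{i=1}^{T-1}\gamma_i(w_i+w_{i+1})^2 .$$

Let $i_0=3^{j-1}$. For a digit $e$, let $\chi(e)=0$ if $e\in Y$ and $\chi(e)=1$ otherwise. Define $\psi_{i_0}(e)=\gamma_{i_0}e^2+\chi(e)$, and $\psi_i(e)=\gamma_ie^2$ for $i\ne i_0$. For $i<T$, the second differences of $\psi_i$ are at least $2\gamma_i-2\ge0$. Hence the increments $\psi_i(e)-\psi_i(e-1)$ are nondecreasing in $e$.

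The gadget is a grid with rows $y=-kD,\dots,kD$. It is built from left to right out of *strips*, which are sets of arcs from one column to the next. For $i=1,\dots,T$, append the following.

- One *reading strip* of horizontal arcs. The arc in row $y$ has labels $g_a=(-1)^ip_iy$ and $c_a=p_i'y^2+\psi_i(0)$.
- If $i<T$, *moving strips* numbered $e=1,\dots,D-1$. Each has horizontal arcs with zero labels. It also has a diagonal arc from row $y$ to row $y+(-1)^{i+1}$ whenever both rows exist, with $g_a=0$ and $c_a=\psi_i(e)-\psi_i(e-1)$.

The entry and exit are the nodes in row $0$ of the first and last columns. The diagonals of a strip are parallel, so the drawing is planar. The bounds on the size and the labels are immediate.

Suppose that a path $P$ crosses reading strip $i$ in row $y_i$, and put $w_i=(-1)^iy_i$. Then $w_i+w_{i+1}$ is the number of diagonals taken between reading strips $i$ and $i+1$. So $w$ is admissible, and $w_1=w_T=0$. Since the increments of each $\psi_i$ are nondecreasing,

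$$g(P)=g(w),\qquad c(P)\ge c(w)+\chi(w_{i_0}+w_{i_0+1}).$$

Conversely, every admissible $w$ with $w_1=w_T=0$ is realized with equality by the path that takes its diagonals as early as possible. Both (a) and (b) now follow from Proposition 1. □

Convex costs were also used to obtain planarity by Gajjar & Radhakrishnan (2019). To compare with their theorem, take $D=2^k$, let $Y$ contain all digits, and give arc $a$ the parametric length $c_a-2\lambda g_a$. At $\lambda=\beta\operatorname{val}(x)$, every shortest path has $g(P)=\lambda$. This gives $n^{\Omega(\log n)}$ linear pieces on a planar graph with $O(\log^2n)$-bit coefficients, in place of $O(\log^3n)$ bits.

### *2.2. Encoding satisfiability*

For a positive entry of $M$ we use a different gadget. It checks that several copies of a digit agree by comparing their sum with a multiple of one copy, as in Abboud et al. (2022). The accompanying use of squares goes back to Behrend (1946).

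**Proposition 3.** *Let $M$ be a $d\times d$ diagonal matrix with diagonal entries $\pm1$, and let $D=2^h$. Let $\varphi$ be a $\kappa$-CNF formula with $q\ge1$ nonempty clauses and at most $dkh$ variables. Put $W=(qB)^{k+1}$. One can construct, in time polynomial in its size, a planar acyclic graph with $O(\kappa qd\,3^kkD^2)$ arcs and integer labels such that:*

*(a) all $s$-$t$ paths have the same number of arcs, $\|g_a\|_\infty\le W$, and $|c_a|\le W^2$;*

*(b) $Q(P)\ge0$ for every $s$-$t$ path, and some $s$-$t$ path has $Q(P)=0$ if and only if $\varphi$ is satisfiable.*

*If $M$ is the identity, there are only $O(\kappa qdkD)$ arcs.*

*Proof.* After adding unused variables, divide the variables into $d$ groups, one for each coordinate $g^i$ of $g$. Divide each group into $k$ blocks of $h$ variables. An assignment to a group is then a word $x$ of $k$ digits. A literal is a *test* $x_j\in Y$ on the word of one group.

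The graph is a series composition of $q$ clause graphs. A clause graph is a parallel composition with one branch for each literal of the clause. A branch is a series composition of $d$ gadgets, one for each group. The gadget of the group containing the literal carries the test of that literal, and the others carry a test that every word passes. A gadget of group $i$ contributes only to $c$ and to $g^i$. Series and parallel compositions preserve planarity with both terminals on the outer face.

Let $c^i(P)$ be the part of $c(P)$ collected in gadgets of group $i$, and let $Q_i(P)=c^i(P)+M_{ii}\,g^i(P)^2$. Then $Q=\sum_iQ_i$. An $s$-$t$ path crosses one gadget of group $i$ for each clause $e=1,\dots,q$.

*Case $M_{ii}=-1$.* Use the gadget of Proposition 2, with all labels $c_a$ multiplied by $q$. Let $(G_e,C_e)$ be the original labels $(g,c)$ summed over the part of $P$ in the gadget for clause $e$. Then

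$$Q_i(P)=q\sum_eC_e-\Big(\sum_eG_e\Big)^2=q\sum_e(C_e-G_e^2)+\sum_{e<e'}(G_e-G_{e'})^2\ge0 .$$

By Proposition 2, for a given choice of branches the value $0$ is attainable exactly when a single word passes all tests of group $i$ on those branches.

*Case $M_{ii}=1$.* Use a series of $k$ bundles of parallel arcs. Bundle $j$ has one arc for each value of the digit $x_j$ that the test allows. Put $\Lambda=kqD$, $\theta_1=1-q$, and $\theta_e=1$ for $e\ge2$. In clause $e$, the arc for the value $x_j$ has

$$c_a=\theta_ex_j^2,\qquad g_a^i=\Lambda\theta_e(qD)^{j-1}x_j .$$

Suppose that $P$ chooses the word $x^e$ in clause $e$, and let $\Delta_j=\sum_ex_j^e-qx_j^1$. Then $|\Delta_j|<qD$ and

$$g^i(P)=\Lambda\sum_j(qD)^{j-1}\Delta_j,\qquad c^i(P)=\sum_j\Big(\sum_e(x_j^e)^2-q(x_j^1)^2\Big)>-\Lambda^2 .$$

If some $\Delta_j$ is nonzero, the first such number is not divisible by $qD$. Hence $|g^i(P)|\ge\Lambda$ and $Q_i(P)>0$. If all $\Delta_j$ vanish, then $Q_i(P)=\sum_{j,e}(x_j^e-x_j^1)^2$. So again $Q_i(P)\ge0$, and $0$ is attainable exactly when a single word passes all tests of group $i$ on the chosen branches.

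Once the branches are chosen, the routes through different groups can be chosen independently. Therefore $Q=0$ is attainable if and only if some assignment satisfies a literal of every clause. This proves (b). Part (a) and the size bounds follow from the descriptions of the two gadgets. □

### *2.3. Lower bounds for PSP*

We now turn $Q$ into the difference between the variance of a path and the square of its slack $b-\mu(P)$. Let $\omega=1$ for PSP-1 and $\omega=-1$ for PSP-2-DAG. Take $d=r+1$, number the coordinates $0,\dots,r$, and set $M=\operatorname{diag}(-\omega,\omega,\dots,\omega)$.

**Proposition 4.** *Consider the graph of Proposition 3 for this $M$. Let $\ell$ be the number of arcs of an $s$-$t$ path, and put $L=(r+3)\ell W$. After subdividing each arc into $O(\log L)$ arcs, one obtains an instance of PSP-1 (if $\omega=1$) or PSP-2-DAG (if $\omega=-1$), with $r$ factors and nonnegative integer data, in which*

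$$z(P)=\omega\ \text{ if } Q(P)=0,\qquad z(P)\le\omega-\frac1{8L^2}\ \text{ otherwise.}$$

*The deadline and all arc means are at most $3L$.*

*Proof.* Let $H=(r+3)W$, so that $L=\ell H$. Set $b=(2+\omega)L$ and

$$
\begin{aligned}
\mu_a&=2H+\omega g_a^0,\qquad f_a^i=W+g_a^i\quad(i=1,\dots,r),\\
v_a&=\ell H^2-r\ell W^2-2Lg_a^0+\omega c_a-2\ell W\sum_{i=1}^rg_a^i .
\end{aligned}
$$

The means and loadings are nonnegative, and

$$v_a\ge\ell\big(H^2-2HW-(3r+1)W^2\big)=(r^2+r+2)\ell W^2>0 .$$

For an $s$-$t$ path, let $U=L-g^0(P)$. Since $|g^0(P)|\le L/3$, we have $2L/3\le U\le4L/3$. Summing over the $\ell$ arcs gives

$$b-\mu(P)=\omega U,\qquad \operatorname{Var}(P)=L^2-2Lg^0(P)+\omega c(P)+\sum_{i=1}^rg^i(P)^2=U^2+\omega Q(P). \tag{3}$$

Thus the instance is of the stated type, and $z(P)=\omega\,(1+\omega Q(P)/U^2)^{-1/2}$.

If $Q(P)\ne0$, then $Q(P)\ge1$, and so $Q(P)/U^2\ge\eta:=1/(2L^2)$. The bound on $z(P)$ follows from $(1+\eta)^{-1/2}\le1-\eta/4$ and $(1-\eta)^{-1/2}\ge1+\eta/4$.

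It remains to make the standard deviations integral. By repeatedly subtracting the largest possible square, write $v_a$ as a sum of $O(\log L)$ squares. Replace $a$ by a chain of arcs with these values of $v$. The first arc carries $\mu_a$ and $f_a$, and the others have zero mean and loadings. The distribution of every path length is unchanged. □

**Theorem 1.** *Assume SETH, and fix $r\ge0$ and $\delta\in(0,1/2]$. Neither for PSP-1 nor for PSP-2-DAG with $r$ factors is there an algorithm that, given $I$ and $\epsilon>0$, finds a path with $\rho(P)\ge\rho^*-\epsilon$ in time*

$$O\Big(|I|^{(\delta/16)\log|I|}\,(1/\epsilon)^{(r+1)/2-\delta}\Big).$$

*This holds even for planar acyclic graphs with nonnegative integer data. In particular, no scheme with additive or relative error $\epsilon$ runs in time $\mathrm{poly}(|I|)\,(1/\epsilon)^{(r+1)/2-\delta}$.*

*Proof.* Suppose that such an algorithm exists. Fix $\kappa$, and let $\varphi$ be a $\kappa$-CNF formula on $N$ variables. After removing repeated clauses, $\log q=O(\log N)$. Apply Propositions 3 and 4 with $k=h=\lceil\sqrt{N/d}\,\rceil$. For large $N$,

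$$\log|I|\le(2+\log3)k+O(\log N)\le4\sqrt{N/d},\qquad \log L=\frac Nd+O(\sqrt N\log N). \tag{4}$$

The second estimate holds because $\log W=(k+1)(h+O(\log N))$ and $\log\ell=O(\sqrt N)$. The construction takes $2^{O(\sqrt N)}$ time.

The standard normal density exceeds $1/5$ on $[-9/8,1]$. Hence a path with $Q(P)\neq0$ has $\rho(P)\le\Phi(\omega)-1/(40L^2)$, while a path with $Q(P)=0$ has $\rho(P)=\Phi(\omega)$. Run the algorithm with $\epsilon=1/(50L^2)$. The returned path has $Q(P)=0$ if and only if $\varphi$ is satisfiable. By (4), the logarithm of the total running time is at most

$$\frac{\delta}{16}\cdot\frac{16N}{d}+\frac{2N}{d}\Big(\frac d2-\delta\Big)+o(N)=\Big(1-\frac\delta d\Big)N+o(N).$$

The saving $\delta/d$ does not depend on $\kappa$, which contradicts SETH. Finally, $\rho(P)\ge(1-\epsilon)\rho^*$ implies $\rho(P)\ge\rho^*-\epsilon$, so relative error is covered too. □

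For independent PSP-1, the algorithm of Nikolova et al. (2006) removes all dependence on $\epsilon$ at the price of a factor $n^{O(\log n)}$. Theorem 1 shows that, under SETH, a factor of this form is needed even to lower the exponent from $0.5$ to $0.49$. The same instances give further bounds.

**Corollary 1.** *Assume SETH, let $r=0$, and fix $\delta\in(0,1/2]$.*

*(a) With integer data, PSP-1 cannot be solved exactly in time $\mathrm{poly}(|I|)\,b^{1-\delta}$, and PSP-2-DAG cannot be solved exactly in time $\mathrm{poly}(|I|)\,(\sum_a\mu_a)^{1-\delta}$.*

*(b) On instances of PSP-1, neither maximizing $z(P)$ nor minimizing $\mu(P)+\sqrt{\operatorname{Var}(P)}$ can be done with relative error $\epsilon$ in time $\mathrm{poly}(|I|)\,(1/\epsilon)^{1/2-\delta}$.*

*Proof.* By (4) with $d=1$, we have $|I|=2^{o(N)}$, and both $b$ and $\sum_a\mu_a$ are at most $2^{N+o(N)}$. This gives (a).

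For (b), take $\omega=1$. By (3), $\mu(P)+\sqrt{\operatorname{Var}(P)}=3L+\sqrt{U^2+Q(P)}-U$. This equals $3L$ if $Q(P)=0$ and is at least $3L+1/(9L)$ otherwise. For either objective, relative error $1/(50L^2)$ therefore decides satisfiability. □

## 3. Approximation Schemes for Correlated Arc Lengths

We now match Theorem 1. Rounding a coordinate to precision $\epsilon$ costs a factor $1/\epsilon$, so we avoid rounding. Instead, we use the fact that, for any fixed continuation, the final value of (1) is an affine function of the pair $(g(P),Q(P))$ of the initial part $P$. A dynamic program therefore needs only an approximate convex hull of these pairs.

Section 3.1 gives this program. Section 3.2 applies it to acyclic graphs, and Section 3.3 to general graphs.

### *3.1. Dynamic programming over kernels*

An $\eta$-*kernel* of a finite set $S\subset\mathbb R^p$ is a subset whose width in every direction is at least $1-\eta$ times that of $S$. Kernels, and their application to nonlinear functions by lifting, are due to Agarwal et al. (2004). Approximate convex hulls were used in multiobjective optimization by Diakonikolas & Yannakakis (2008).

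For fixed $p\ge3$ and $\nu>0$, Theorem 1.1 of Arya et al. (2017) constructs an $\eta$-kernel with $O(\eta^{-(p-1)/2})$ points in $O(|S|\log(1/\eta)+\eta^{-(p-1)/2-\nu})$ time. We use the following form, which is derived in the Appendix.

**Proposition 5.** *Fix $p\ge2$ and $\nu>0$. Given a nonempty finite set $S\subset[-1,1]^p$ and $\eta\in(0,1/2)$, one can compute in $O(|S|\log(|S|/\eta)+\eta^{-(p-1)/2-\nu})$ operations a subset $S'$ of size $O(\eta^{-(p-1)/2})$ such that*

$$\min_{x\in S'}\lambda^\top x\le\min_{x\in S}\lambda^\top x+\eta\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^p .$$

**Proposition 6.** *Fix $d\ge1$ and $\nu>0$. Let $K\ge1$ and $\eta\in(0,1)$. Consider a labelled acyclic graph that has an $s$-$t$ path and satisfies $|c_a|\le K$ and $\|g_a\|\le K$. In $\mathrm{poly}(n,m,K)\,\eta^{-d/2-\nu}$ operations, one can compute a family $\mathcal F$ of $s$-$t$ paths with the following property. For every $\theta\in[0,K]$ and every $\lambda\in\mathbb R^d$ with $\|\lambda\|\le1$, some path in $\mathcal F$ minimizes*

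$$J(P)=\theta Q(P)+\lambda^\top g(P)$$

*over all $s$-$t$ paths up to an additive error $\eta$.*

*Proof.* The number $\Gamma=2n^2K^2$ bounds $\|g(P)\|$ and $|Q(P)|$ for every path in the graph. Define

$$\pi(P)=(g(P),Q(P))/\Gamma\in[-1,1]^{d+1},\qquad \eta'=\eta/(4nK\Gamma^2).$$

We compute a family $\mathcal F_u$ of $s$-$u$ paths for each node $u$ reachable from $s$, in topological order. The family $\mathcal F_s$ consists of the empty path. At another node $u$, extend every path of $\mathcal F_{u'}$ along every arc $(u',u)$. Apply Proposition 5 with accuracy $\eta'$ to the images of these candidates under $\pi$, and keep one path for each selected point. Let $\mathcal F=\mathcal F_t$.

Paths are stored by back pointers, together with their sums $c$ and $g$. There are $O(m(\eta')^{-d/2})$ candidates in total, which gives the operation count.

Now fix $\theta$ and $\lambda$. If $P$ ends at $u$ and $P'$ is a $u$-$t$ path, their concatenation satisfies

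$$J(PP')=\theta Q(P)+\big(\lambda+2\theta Mg(P')\big)^\top g(P)+J(P').$$

For fixed $P'$, this is an affine function of $\pi(P)$. Its gradient has norm at most $\Gamma(K+1+2K\Gamma)\le4K\Gamma^2$. So for every candidate $P$ at $u$, some $\hat P\in\mathcal F_u$ has $J(\hat PP')\le J(PP')+\eta/n$.

Start with a path that minimizes $J$ and visit its nodes in order. At each node after $s$, the current initial part is a candidate, and we replace it as above. After fewer than $n$ replacements the path belongs to $\mathcal F$, and $J$ has grown by at most $\eta$. □

### *3.2. Additive approximation on acyclic graphs*

To apply Proposition 6, we must bring the data to a common scale. We do so by guessing the arc of largest variance on an optimal path.

**Theorem 2.** *Fix $r\ge0$ and $\delta>0$. For PSP on an acyclic graph with $r$ factors, nonnegative correlations and any deadline, and for $\epsilon\in(0,1/2)$, a path with $\rho(P)\ge\rho^*-\epsilon$ can be found in $\mathrm{poly}(n,m)\,(1/\epsilon)^{(r+1)/2+\delta}$ operations.*

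*Proof.* The algorithm lists several paths and returns one with the largest value of $z$. Let $P^*$ be optimal, and put $z^*=z(P^*)$ and $Z=\lceil\sqrt{2\ln(1/\epsilon)}\,\rceil$. Then $\Phi(-Z)=1-\Phi(Z)\le\epsilon/2$. If $z^*\le-Z$, every path is good enough, so assume $z^*>-Z$. Since $\Phi'<1/2$, it suffices to list a path with

$$z(P)\ge\min\{z^*,Z\}-\epsilon. \tag{5}$$

*Scaling.* For each arc $a^*$, let $\tau^2=v_{a^*}+\|f_{a^*}\|^2$ be its variance. Delete all arcs of larger variance, and then all arcs that lie on no $s$-$t$ path through $a^*$. Skip $a^*$ if no path remains. Since the graph is acyclic, every remaining $s$-$t$ path uses $a^*$. We analyse the iteration in which $a^*$ is an arc of largest variance on $P^*$, so that $P^*$ remains.

List a remaining path $P_0$ of minimum mean. If $\tau=0$, it is optimal. Otherwise divide all lengths and $b$ by $\tau$. Every remaining $s$-$t$ path now satisfies

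$$1\le\sqrt{\operatorname{Var}(P)}\le n. \tag{6}$$

The lower bound holds because the path contains $a^*$ and all covariances are nonnegative. The upper bound is the triangle inequality for standard deviations.

Let $\operatorname{dist}(u)$ be the least mean of an $s$-$u$ path. For $a=(u,u')$, put $\mu_a'=\mu_a+\operatorname{dist}(u)-\operatorname{dist}(u')\ge0$, and let $b'=b-\mu(P_0)$. Define $y_{a^*}=\mu'_{a^*}-b'$, and $y_a=\mu_a'$ for the other arcs. Then $y(P)=\mu(P)-b$ for every remaining $s$-$t$ path.

*Case 1: $b'\ge0$.* If $b'\ge Zn$, then $z(P_0)\ge Z$ by (6), and (5) holds. So suppose $b'<Zn$. Since $z^*\ge z(P_0)\ge0$, we have $\mu'(P^*)\le b'$. Delete the arcs with $\mu_a'>b'$. The path $P^*$ remains, and now $|y_a|\le Zn$. Apply Proposition 6 with

$$c_a=v_a,\qquad g_a=(y_a,f_a),\qquad M=\operatorname{diag}(0,1,\dots,1),\qquad K=Zn+1,\qquad \eta=\epsilon,$$

so that $Q=\operatorname{Var}$. List all paths in $\mathcal F$.

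Let $\bar z=\min\{z^*,Z\}$ and $\sigma^*=\sqrt{\operatorname{Var}(P^*)}$. Take $\theta=\bar z/(2\sigma^*)$ and $\lambda=(1,0,\dots,0)$. The corresponding path $P\in\mathcal F$ satisfies

$$y(P)+\bar z\sqrt{\operatorname{Var}(P)}\le y(P)+\bar z\,\frac{\operatorname{Var}(P)+(\sigma^*)^2}{2\sigma^*}\le y(P^*)+\bar z\sigma^*+\epsilon\le\epsilon .$$

Dividing by $\sqrt{\operatorname{Var}(P)}\ge1$ gives (5).

*Case 2: $b'<0$.* Now all $y_a$ are nonnegative, and $u^*=-z^*$ lies in $(0,Z)$. We test a value $u\in(0,Z]$ as follows. Temporarily delete the arcs with $y_a>un$. If an $s$-$t$ path remains, apply Proposition 6 with

$$c_a=-v_a,\qquad g_a=(y_a/u,f_a),\qquad M=\operatorname{diag}(1,-1,\dots,-1),\qquad K=n+1,\qquad \eta=\epsilon/Z,$$

so that $Q(P)=y(P)^2/u^2-\operatorname{Var}(P)$. The test succeeds if it produces a path with $Q(P)\le\eta$. By (6), such a path has

$$-z(P)\le u\sqrt{1+\eta}\le u+\epsilon/2 .$$

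If $u\ge u^*$, then $y(P^*)\le un$, so $P^*$ survives the deletion, and $Q(P^*)\le0$. Taking $\theta=1$ and $\lambda=0$ shows that the test succeeds. Hence a failure at $u$ implies $u<u^*$.

Test $u=Z$, and skip $a^*$ if this fails. Then bisect $[0,Z]$, moving the upper end after a success and the lower end after a failure. Stop when the interval has length at most $\epsilon/2$. Its upper end is then at most $u^*+\epsilon/2$. The path found for the upper end satisfies (5), and we list it.

In total, Proposition 6 is called $O(m\log(Z/\epsilon))$ times, with $d=r+1$, $K=O(Zn)$ and $\eta\ge\epsilon/Z$. Take $\nu=\delta/2$. The remaining factor $(1/\epsilon)^{\delta/2}$ absorbs all powers of $\log(1/\epsilon)$. □

### *3.3. FPTAS for PSP-1*

**Theorem 3.** *Fix $r\ge0$ and $\delta>0$. For PSP-1 on any directed graph with $r$ factors and nonnegative correlations, and for $\epsilon\in(0,1)$, a simple path with $\rho(P)\ge(1-\epsilon)\rho^*$ can be found in $\mathrm{poly}(n,m)\,(1/\epsilon)^{(r+1)/2+\delta}$ operations.*

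*Proof.* Form an acyclic graph with $n$ layers, each a copy of $V$. Between consecutive layers, place a copy of every arc $a$, with the data $\mu_a,\sigma_a,f_a$ and its own independent variable $\xi$. The source is the first copy of $s$. Join every copy of $t$ to a new sink by an arc of length zero. Each simple $s$-$t$ path of $G$ appears in this graph with the same length distribution. Theorem 2 therefore gives a path $\hat P$ with $\rho(\hat P)\ge\rho^*-\epsilon/2$.

If $\mu(\hat P)>b$, then $\rho(\hat P)<1/2$. In that case return a simple path of minimum mean in $G$, whose probability is at least $1/2$.

Otherwise, view $\hat P$ as a walk in $G$ and remove cycles to obtain a simple path $P$. All means and covariances are nonnegative, so $\mu(P)\le\mu(\hat P)\le b$ and $\operatorname{Var}(P)\le\operatorname{Var}(\hat P)$. Thus $\rho(P)\ge\rho(\hat P)$.

In both cases the returned path has probability at least $\rho^*-\epsilon/2$. This is at least $(1-\epsilon)\rho^*$ because $\rho^*\ge1/2$. □

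The operation counts in Theorems 2 and 3 do not depend on the magnitudes of the data. We finish by showing that two of their restrictions are necessary.

**Proposition 7.** *Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm guarantees $\rho(P)\ge\gamma\rho^*$ in either of the following settings:*

*(a) PSP-2-DAG with $r=0$, for a constant $\gamma>0$;*

*(b) PSP-1 on acyclic graphs with $r=1$ and loadings of both signs, for a constant $\gamma>1/2$.*

*Proof.* (a) Apply Propositions 3 and 4 to a 3-CNF formula with $r=0$, $\omega=-1$, $h=1$ and $k=N$. Here $M=(1)$, so the instance has polynomial size. Multiply the means and the deadline by $K=CL$, where $C$ is a positive integer. This multiplies every $z(P)$ by $K$.

For $u\ge0$ we have $\Phi(-K-u)\le e^{-Ku}\Phi(-K)$. So a path with $Q(P)\ne0$ has probability at most $e^{-C^2/8}\Phi(-K)$, whereas a path with $Q(P)=0$ has probability $\Phi(-K)$. If $e^{-C^2/8}<\gamma$, the algorithm decides satisfiability.

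(b) Given positive integers $w_1,\dots,w_N$, take a series of $N$ pairs of parallel arcs with loadings $w_i$ and $-w_i$, and with $\mu_a=\sigma_a=0$. Choose a rational $b>0$ with $\Phi(b)<\gamma$. A path has probability $1$ if $f(P)=0$, and at most $\Phi(b)$ otherwise. The algorithm therefore decides Partition. □

## 4. Concluding Remarks

We considered normal arc lengths with a fixed number $r$ of common factors and nonnegative correlations. Under SETH, the infimum of the attainable exponents of $1/\epsilon$ is $(r+1)/2$. This holds for PSP-1 with relative error and for PSP-2-DAG with additive error (Theorems 1–3). For independent lengths, the sequence of exponents $2$, $1$, $1/2$ therefore ends with the scheme of Lee et al. (2022), and each common factor adds exactly $1/2$.

Several questions remain. We did not optimize the polynomial factor in $n$ and $m$, whose degree grows with $r$. It may also be possible to replace the factor $(1/\epsilon)^\delta$ by a power of $\log(1/\epsilon)$. Finally, the scheme of Lee et al. (2022) needs only a linear optimization routine, whereas ours uses the path structure. The best exponent for other feasible sets with correlated weights, such as spanning trees, is not determined here.

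## Appendix

*Proof of Proposition 1.* Write $E(w)=c(w)-g(w)^2$. When $w$ is split into thirds, write $g_i=g(w^i)$ and $E_i=E(w^i)$. Since $B=2\alpha+\beta$, Lagrange's identity gives

$$B(\alpha g_1^2+\beta g_2^2+\alpha g_3^2)-g(w)^2=\alpha\beta(g_1-g_2)^2+\alpha\beta(g_2-g_3)^2+\alpha^2(g_1-g_3)^2 .$$

Together with (2), this yields

$$
\begin{aligned}
E(w)={}&B(\alpha E_1+\beta E_2+\alpha E_3)+\alpha^2(g_1-g_3)^2\\
&+\alpha\beta\big[(g_1-g_2)^2-(u_1'-u_2)^2\big]+\alpha\beta\big[(g_2-g_3)^2-(u_2'-u_3)^2\big].
\end{aligned}\tag{7}
$$

*Canonical sequences.* By induction and $2\alpha-\beta=1$,

$$g(S(u;x))=2\alpha\big(u+\beta\operatorname{val}(x')\big)+\beta\big(x_j-u+\beta\operatorname{val}(x')\big)=u+\beta\operatorname{val}(x).$$

For a canonical sequence we therefore have $g_1=g_3$, $g_1-g_2=u_1'-u_2$ and $g_2-g_3=u_2'-u_3$. By (7) and induction, $E(S(u;x))=0$.

*The inequality.* For an integer $y$, let $\langle y\rangle$ be its distance to the nearest multiple of $\beta=2R+1$. This distance satisfies the triangle inequality and $\langle y\rangle\le\min\{|y|,R\}$. Also $\langle y\rangle=|y|$ whenever $|y|\le R$. For a sequence $w$ with first entry $u$ and last entry $u'$, put

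$$\Delta(w)=\max\{\langle g(w)-u\rangle,\ \langle g(w)-u'\rangle\}.$$

We prove by induction the stronger claim that every admissible $w$ satisfies

$$E(w)\ge\alpha\,\Delta(w). \tag{8}$$

Both sides vanish for a single entry. For the inductive step, note that the thirds of $w$ are admissible, and write $\Delta_i=\Delta(w^i)$. Let $y=|u_1'-u_2|$. Admissibility gives $y\le R$, so

$$y=\langle u_1'-u_2\rangle\le\Delta_1+|g_1-g_2|+\Delta_2 .$$

Consequently,

$$(g_1-g_2)^2-y^2\ge2y\big(|g_1-g_2|-y\big)\ge-2R(\Delta_1+\Delta_2). \tag{9}$$

In the same way, the second bracket in (7) is at least $-2R(\Delta_2+\Delta_3)$. By the induction hypothesis and $\beta\le2\alpha$, the second line of (7) is at least

$$-2R\beta(E_1+2E_2+E_3)\ge-4R(\alpha E_1+\beta E_2+\alpha E_3).$$

Since $B-4R=3$, we obtain

$$E(w)\ge3(\alpha E_1+\beta E_2+\alpha E_3)+\alpha^2(g_1-g_3)^2. \tag{10}$$

If $g_1\ne g_3$, then $E(w)\ge\alpha^2>\alpha R\ge\alpha\Delta(w)$. If $g_1=g_3$, then $g(w)=2\alpha g_1+\beta g_2\equiv g_1=g_3\pmod\beta$. Hence $\Delta(w)\le\max\{\Delta_1,\Delta_3\}$, and (10) gives $E(w)\ge\max\{E_1,E_3\}\ge\alpha\Delta(w)$. This proves (8).

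*The case of equality.* A single entry is canonical. Let $w$ be a longer admissible sequence with $E(w)=0$. By (10), $E_1=E_2=E_3=0$ and $g_1=g_3$. By induction, $w^i=S(u_i;x^i)$ for some words $x^i$. Thus $u_i'=u_i$, $\Delta_i=0$ and $g_i=u_i+\beta\operatorname{val}(x^i)$.

By (9) and its analogue, both brackets in (7) are nonnegative, so both vanish. Hence $|g_1-g_2|=|u_1-u_2|\le R$, and

$$\beta\,|\operatorname{val}(x^1)-\operatorname{val}(x^2)|\le2R<\beta .$$

It follows that $x^1=x^2$, and likewise $x^2=x^3$. Now $g_1=g_3$ gives $u_1=u_3$. Finally, $x_j:=u_1+u_2$ is a digit because $w$ is admissible. Therefore $w=S(u_1;(x^1,x_j))$. □

*Proof of Proposition 5.* For $p\ge3$, let $S'$ be the kernel of Arya et al. (2017) with parameter $\eta/(2\sqrt p)$. Every width of $S$ is at most $2\sqrt p$, so each width decreases by at most $\eta$. Since $S'\subseteq S$, the minimum in any unit direction increases by at most $\eta$.

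For $p=2$, we use the classical argument associated with Dudley (1974). Compute the convex hull of $S$. If it is a point or a segment, keep its vertices. Otherwise, divide its vertices greedily into maximal chains of consecutive vertices, each of length at most $\sqrt\eta$ and with total turning angle at most $\sqrt\eta$ at its inner vertices. The perimeter is at most $8$ and the total turning is $2\pi$, so there are $O(\eta^{-1/2})$ chains.

Keep the two ends of each chain. Every edge of a chain makes an angle of at most $\sqrt\eta$ with the segment joining its ends. Each vertex of the chain is therefore within distance $\sqrt\eta\,\sin\sqrt\eta\le\eta$ of that segment, which gives the required inequality. □

## References

Abboud, A., Bringmann, K., Hermelin, D., & Shabtay, D. (2022). SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, *18*. arXiv:1704.04546.

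Agarwal, P. K., Har-Peled, S., & Varadarajan, K. R. (2004). Approximating extent measures of points. *Journal of the ACM*, *51*, 606–635.

Arya, S., da Fonseca, G. D., & Mount, D. M. (2017). Near-optimal ε-kernel construction and related problems. In *33rd International Symposium on Computational Geometry*. arXiv:1703.10868.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, *32*, 331–332.

Carstensen, P. J. (1983). *The complexity of some problems in parametric linear and combinatorial programming*. Ph.D. thesis, University of Michigan.

Diakonikolas, I., & Yannakakis, M. (2008). Succinct approximate convex Pareto curves. In *19th ACM-SIAM Symposium on Discrete Algorithms*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, *10*, 227–236.

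Fredman, M. L., & Tarjan, R. E. (1987). Fibonacci heaps and their uses in improved network optimization algorithms. *Journal of the ACM*, *34*, 596–615.

Gajjar, K., & Radhakrishnan, J. (2019). Parametric shortest paths in planar graphs. In *60th IEEE Symposium on Foundations of Computer Science*. arXiv:1811.05115.

Impagliazzo, R., & Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, *62*, 367–375.

Korkmaz, T., & Krunz, M. (2003). Bandwidth-delay constrained path selection under inaccurate state information. *IEEE/ACM Transactions on Networking*, *11*, 384–398.

Lee, J., Joung, S., & Lee, K. (2022). A fully polynomial time approximation scheme for the probability maximizing shortest path problem. *European Journal of Operational Research*. doi:10.1016/j.ejor.2021.10.018.

Mittal, S., & Schulz, A. S. (2013). A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Operations Research*, *61*, 386–397.

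Mulmuley, K., & Shah, P. (2001). A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, *63*, 253–267.

Nie, Y. M., & Wu, X. (2009). Shortest path problem considering on-time arrival probability. *Transportation Research Part B*, *43*, 597–613.

Nikolova, E. (2009). *Strategic algorithms*. Ph.D. thesis, Massachusetts Institute of Technology.

Nikolova, E., Kelner, J. A., Brand, M., & Mitzenmacher, M. (2006). Stochastic shortest paths via quasi-convex maximization. In *Algorithms – ESA 2006*, Lecture Notes in Computer Science 4168. Springer.

Xiao, Y., Thulasiraman, K., Fang, X., Yang, D., & Xue, G. (2011). Computing a most probable delay constrained path: NP-hardness and approximation schemes. *IEEE Transactions on Computers*, *61*, 738–744.

Yang, G., & Nikolova, E. (2016). Approximation algorithms for route planning with nonlinear objectives. In *30th AAAI Conference on Artificial Intelligence*.
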